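# Sharp Angular Resolution of Kernel Subspace Clustering with an Uncalibrated Array

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how close in angle groups of users can be and still be clustered by a $p$-antenna linear array with unknown gains, phases and antenna ordering. We consider the solid angular channel model with $n\propto p$ users, each observed $T$ times. A quadratic kernel, tapered by weights learned from the data and followed by two refinement steps, misgroups at most a fraction $e^{-(1+o(1))T\Lambda\delta}$ of the users. Here $\delta$ is the separation between groups, and $\Lambda$ is explicit and grows from $\frac{p}{2\pi}\log\mathrm{SNR}$ to order $p^2$. A receiver knowing all the parameters improves neither this exponent nor the resulting exact recovery threshold $T\Lambda\delta=\log n$. The guarantee holds for $1\ll\Lambda\delta=O(\log n)$, an SNR of at least $p^{1+\eta}$, a large enough multiple of $p$ observations per group, sectors covering less than half of the spatial frequencies, and either two groups or a fixed number of groups near broadside.**

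## I. Introduction

Grouping users by the covariance of their channels is a basic step in massive MIMO scheduling. It is traditionally performed after estimating one covariance matrix per user [1], [2]. Building on [3], Couillet and Kammoun [4] showed that this estimation can be avoided: a kernel behaving like the squared inner product of two observations separates covariances whose squared Frobenius distance is only of order $\sqrt p$ (see also [5]). Their method requires no knowledge of the array. In the solid angular model on which they test it, it resolves separations of order $p^{-1/2}$, whereas a beamwidth is of order $p^{-1}$.

We ask what the true resolution of this model is, and whether a kernel that ignores the calibration of the array can reach it. There is reason to expect much better than $p^{-1/2}$, since a channel is a sample of a band-limited process. Detection problems for such processes can be singular [6], and locating a spectral jump is a non-regular problem [7]. But exploiting this calls for filters with extremely deep nulls, which small gain or phase errors destroy.

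Two lines of work address unknown arrays. Self-calibration methods [8], [9] estimate the gains, with guarantees for point sources. General algorithms for well-separated centered Gaussian mixtures [10] need no structure at all, but use a polynomial number of samples. To our knowledge, neither gives a sharp error exponent for user grouping.

We show that, in the high SNR regime specified below, calibration is not needed, even at the level of the constant in the threshold. The main idea is to insert diagonal weights, or *tapers*, in the inner product of [4], and to choose them so as to maximize the total mass of the kernel matrix relative to its trace. The gains are never estimated. In the noiseless model of [4], the resulting method groups all users correctly at separations of order $p^{-2}\log n$.

Section II states the results and Section III specializes them to the array of [4]. Proofs are in the Appendix.

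## II. Main Results

Each of $n$ users belongs, independently, to class $\mathcal C_a$ with probability $c_a>0$, for $a=1,\ldots,k$ and $k\ge2$. A user $i\in\mathcal C_a$ provides $T$ independent observations

$$x_i^{(1)},\ldots,x_i^{(T)}\sim\mathcal{CN}\big(0,\Omega(\Gamma_a+\sigma^2I_p)\Omega^*\big).$$

The unknown matrix $\Omega$ is the product of a permutation matrix and an arbitrary invertible complex diagonal matrix. As in [4],

$$\Gamma_a=\frac1{2\Delta}\int_{\theta_a-\Delta}^{\theta_a+\Delta}v(\kappa\sin t)v(\kappa\sin t)^*dt,\qquad v(u)=(1,e^{\imath u},\ldots,e^{\imath(p-1)u})^{\mathsf T},$$

where $\kappa/2\pi$ is the antenna spacing in wavelengths. Class $\mathcal C_a$ thus occupies the *sector* $J_a=[\kappa\sin(\theta_a-\Delta),\kappa\sin(\theta_a+\Delta)]$ of spatial frequencies. The separation between classes is

$$\delta=\min_{a\ne b}\max\{|J_a\setminus J_b|,|J_b\setminus J_a|\}.$$

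Errors are counted up to a relabeling of the classes, and "w.h.p." means with probability tending to one.

For a set $J$ of frequencies, let

$$R(J)=\frac1{2\pi}\int_Jv(u)v(u)^*du,\qquad G(J)=\sigma^2I_p+R(J),$$

and let $F(\ell)=\log\det G([0,\ell])$. With $\theta_0$ the limiting direction of the classes, we define

$$W=\kappa\cos\theta_0\sin\Delta,\qquad\Lambda=F'(2W),\qquad\chi=\Lambda\delta,\qquad L=\min\{p,\log\sigma^{-2}\}.$$

*Assumption 1 (Growth Rate):* As $p\to\infty$, $n/p\to c_0\in(0,\infty)$ and $\sigma\to0$ ($\sigma=0$ is allowed). The parameters $k,T,c_a,\kappa,\Delta,\theta_0$ are fixed, with $|\theta_0|+\Delta<\pi/2$ and $0<W<\pi$. Besides, $\theta_a=\theta_0+\vartheta_a\varepsilon_p$ for fixed distinct $\vartheta_a$, where $0<\varepsilon_p\to0$ is such that $\chi=O(\log n)$.

All sectors then have width close to $2W$, and $\delta\sim\kappa\cos(|\theta_0|-\Delta)\min_{a\neq b}|\theta_a-\theta_b|$. We first evaluate $\Lambda$. This is a short deduction from known asymptotics of Toeplitz determinants [11]–[13].

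*Theorem 1 (Value of $\Lambda$):* Let $0<W<\pi$, $\sigma\to0$ and $p^{-1}\log\sigma^{-2}\to\tau\in[0,\infty]$. Then

$$\Lambda\sim\begin{cases}\dfrac p{2\pi}\log\sigma^{-2},&\tau=0,\\[2mm]\dfrac{p^2}4\,\dfrac{\cos W-\cos\phi}{\sin W},&0<\tau<2\log\cot(W/4),\\[2mm]\dfrac{p^2}4\cot(W/2),&\tau\ge2\log\cot(W/4),\end{cases}$$

where $\phi\in(W,\pi)$ is the unique solution of

$$\int_W^\phi\sqrt{\frac{\cos u-\cos\phi}{\cos W-\cos u}}\,du=\tau.$$

Moreover, for any sequence $\sigma\to0$, $\Lambda$ is of order $pL$, and $F'(\ell_p)\sim\Lambda$ whenever $\ell_p\to2W$.

The next result bounds what a perfectly calibrated receiver can do.

*Theorem 2 (Lower Bound):* Let Assumption 1 hold, and consider any clustering method, possibly using $\Omega$, $\sigma$ and the $\Gamma_a$. If $\chi=O(1)$, it misgroups a fraction of the users bounded away from zero, w.h.p. If $\chi\to\infty$ and $\limsup T\chi/\log n<1$, it misgroups at least $ne^{-(1+o(1))T\chi}$ users, w.h.p.

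We now turn to the kernel. For $g\in\mathbb R^p$, let $D_g=\operatorname{diag}(g)$. The complex form of the quadratic kernel of [4] is $|x^*D_gx'|^2$ with the flat taper $g=1_p$.

To see why another taper helps, note that $x^*D_gx'$ filters the entrywise product of $\bar x$ and $x'$. In this product the phases of $\Omega$ cancel, and its gains can be absorbed in $g$. For two users of one class, the spectrum of the product is a triangle, as is that of the intensity pattern $(|x_j|^2)_j$. For users of different classes, the triangle is shifted by about $\delta$. The flat taper looks at the apex, where the shift hardly matters. A good taper looks just beyond the foot, where only the shifted triangle has power. The intensity patterns tell us where the foot is, without any labels.

Given a batch of users, let $m$ be its total number of observations, and define real symmetric matrices $\hat S,\hat V$ by

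$$g^{\mathsf T}\hat Sg=\frac1m\sum_x(x^*D_gx)^2,\qquad g^{\mathsf T}\hat Vg=\frac1{m^2}\sum_{x,x'}|x^*D_gx'|^2,$$

with sums over the observations of the batch. Set

$$\xi=\big(\log\lambda_{\max}(\hat S^{-1}\hat V)\big)^2.$$

For $P\succ0$, let $\mathcal Z(Q,P)$ be the matrix $Z$ of those eigenvectors of $P^{-1}Q$ whose eigenvalues exceed $\xi$, normalized by $Z^*PZ=I$. With $g_1,\ldots,g_d$ the (real) columns of $\mathcal Z(\hat V,\hat S)$, the *tapered kernel* is

$$K(x,x')=\sum_{j=1}^d|x^*D_{g_j}x'|^2.$$

*Assumption 2 (Blind Regime):* We have $\chi\to\infty$ and

1. $Tc_0\min_ac_a\ge C_0$, for a large enough absolute constant $C_0$;
2. $\sigma^2\le p^{-1-\eta}$ for some fixed $\eta>0$;
3. $W<\pi/2$;
4. $k=2$ or $\theta_0=0$.

Item 1 allows for $T=1$ when $c_0$ is large, and for any $c_0$ when $T$ is a large enough constant.

*Theorem 3 (Tapered Kernel):* Let Assumptions 1 and 2 hold, and let the batch have $\lfloor n/12\rfloor$ users. Then, w.h.p. over the batch, $\xi$ is of order $\chi$ and $d=O(\sqrt\chi)$. Furthermore, for some $c>0$ and independent new observations $x,x'$ from $\mathcal C_a,\mathcal C_b$,

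$$\mathrm P(K(x,x')>\xi^2)\le e^{-c\sqrt\chi}\ \text{ if }a=b,\qquad\mathrm P(K(x,x')\le\xi^2)\le e^{-c\sqrt\chi}\ \text{ if }a\ne b.$$

The kernel alone therefore separates the classes as soon as $\chi\to\infty$, which is necessary by Theorem 2. To reach the optimal exponent, we refine its output with generalized eigenvector filters in the spirit of [14]. A labeling rule is learned from four disjoint batches of $\lfloor n/12\rfloor$ users, as follows.

(i) Compute $\xi$ and $K$ on the first batch. Call two users *alike* if their first observations satisfy $K\le\xi^2$.

(ii) Scan $\lceil\xi\rceil$ users of the second batch, keeping each one that is not alike to a user already kept. The initial rule gives any user the index of the first kept user to which it is alike.

(iii) Label the third batch with the current rule. Let $\hat\Sigma_a=\frac1m\sum xx^*$, summed over the observations of the users labeled $a$, and let $\hat\Sigma=\sum_a\hat\Sigma_a$. Set

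$$Z_a=\mathcal Z(\hat\Sigma,\hat\Sigma_a),\qquad e_a=\log\det Z_a^*\hat\Sigma Z_a.$$

A user *excludes* label $a$ if $\sum_{j=1}^T\|Z_a^*x^{(j)}\|^2>\xi^2$. The new rule picks the non-excluded label with the largest $e_a$.

(iv) Repeat (iii) on the fourth batch.

Undefined cases are settled arbitrarily. To label all users, split them into three equal parts and learn one rule on each of the first two. Apply the first rule to parts two and three. Apply the second rule to part one, after matching the label names of the two rules by majority on part three.

*Theorem 4 (Optimal Grouping):* Under Assumptions 1 and 2, this method misgroups at most $ne^{-(1+o(1))T\chi}$ users, w.h.p. In particular, it groups all users correctly w.h.p. if

$$\liminf\frac{T\Lambda\delta}{\log n}>1,$$

while every method fails to do so, w.h.p., if the limit superior of this ratio is less than one.

*Remark 1 (Information Used):* The method uses none of $\Omega,\sigma,\kappa,\Delta,\theta_a,k$. Its cost is polynomial in exact arithmetic, and it needs only $O(k)$ eigendecompositions of size $p$.

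## III. Application to Wireless Communications

Consider first the untapered kernel on a calibrated array. The squared Frobenius norm of a Toeplitz matrix is at most $p$ times the mean square of its symbol, so $\operatorname{tr}(\Gamma_a-\Gamma_b)^2=O(p\delta)$. The signal matrix $\mathcal T$ of [4] therefore vanishes when $\delta=o(p^{-1/2})$, and the phase transition condition of [4, Theorem 2] is not met.

The array simulated in [4] has $\kappa=2\pi$, $\Delta=\pi/20$ and three groups around $\theta_0=0$. Then $W\approx0.983$, so items 3 and 4 of Assumption 2 hold. Under items 1 and 2, the critical angle between neighboring groups for exact recovery is asymptotically

$$\frac{1.01\,\log n}{Tp\log\sigma^{-2}}\quad\text{if }\log\sigma^{-2}=o(p),\qquad\qquad\frac{0.345\,\log n}{Tp^2}\quad\text{if }\sigma=0,$$

with constants rounded. The second value is reached only when the SNR in dB exceeds about $12p$, so the first is the one of practical relevance. It shows that, for the location of the threshold, doubling $T$ is worth as much as doubling the SNR in dB. These are evaluations of asymptotic formulas, not simulation results.

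## IV. Concluding remarks

In the regime studied here, an uncalibrated array groups users with the same error exponent as a calibrated one. The quadratic kernel of [4] is the right starting point, and its resolution is limited by its flat taper.

Several cases remain open. We have not optimized $C_0$, and we do not treat lower SNR, more than two groups away from broadside, or separations beyond the window $\chi=O(\log n)$. Mutual coupling between antennas is also excluded, since the argument relies on $\Omega$ mapping tapers to tapers.

## Appendix

Throughout, $c,C$ are positive constants that may depend on the fixed parameters. For matrices, $A\asymp B$ means $cB\preceq A\preceq CB$. We write $\lambda_j(Q,P)$ for the $j$-th largest eigenvalue of $P^{-1}Q$, and $q_g(z)=g^*v(z)$ for $g\in\mathbb C^p$, an entire function of $z$.

Let $\Sigma_a=\sigma^2I_p+\Gamma_a$, $G_a=G(J_a)$, $J=\bigcup_aJ_a$ and $G=G(J)$. A change of variables gives

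$$\Gamma_a=\frac1{2\pi}\int_{J_a}w(u)v(u)v(u)^*du,\qquad w(u)=\frac{\pi}{\Delta\sqrt{\kappa^2-u^2}}.$$

Under Assumption 1, $w$ is bounded above and below on $J$. Hence $\Sigma_a\asymp G_a$ and $\sum_a\Sigma_a\asymp G$. Also, $|J_b\setminus J_a|$ and $|J\setminus J_a|$ are of order $\delta$ for $a\ne b$.

### A. Proof of Theorem 1

Translating an interval conjugates its matrix $G(\cdot)$ by a diagonal unitary matrix. Therefore

$$F'(\ell)=\frac1{2\pi}v(0)^*G([-\ell,0])^{-1}v(0).$$

This is nonincreasing in $\ell$, so $F$ is concave. When concave functions converge pointwise, their derivatives along any $\ell_p\to\ell$ converge, provided the limit is differentiable at $\ell$. It thus suffices to find the leading term of $F$, up to an additive term independent of $\ell$.

*Case $\tau=\infty$.* By [11] and [12, Theorem 1.1], $p^{-2}F(\ell)\to\log\sin(\ell/4)$. The derivative at $2W$ is $\frac14\cot(W/2)$.

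*Case $0<\tau<\infty$.* Let $e^s=1+\sigma^{-2}$, and let $X_\ell$ count the eigenvalues of a Haar unitary matrix of size $p$ in an arc of length $\ell$. Heine's identity gives

$$F(\ell)-p\log\sigma^2=\log\mathrm Ee^{sX_\ell}.$$

The empirical eigenvalue distribution satisfies a large deviation principle with speed $p^2$ and rate $\mathcal E(\mu)=-\iint\log|e^{\imath u}-e^{\imath u'}|\,d\mu\,d\mu\ge0$ [13]. Measures of finite rate have no atoms. Varadhan's upper and lower bounds, for the closed and the open arc, then give

$$p^{-2}\log\mathrm Ee^{sX_{2W}}\to\Psi(\tau,W)=\max_\mu\{\tau\mu([-W,W])-\mathcal E(\mu)\}.$$

By [12, Proposition 3.1 and its proof], the maximizer $\mu_\tau$ has density

$$\frac1{2\pi}\sqrt{\frac{\cos u-\cos\phi}{\cos u-\cos W}}\quad\text{on }\{|u|<W\}\cup\{\phi<|u|\le\pi\},$$

with $\phi$ as in the statement, and $\phi=\pi$ when $\tau\ge2\log\cot(W/4)$. Up to the factor $2\pi$, this density is the real part on the unit circle of the $H^1$ function

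$$h(z)=\left(\frac{z^2-2z\cos\phi+1}{z^2-2z\cos W+1}\right)^{1/2}.$$

Hence $2\int\cos u\,d\mu_\tau=h'(0)=\cos W-\cos\phi$.

Push $\mu_\tau$ forward by $u\mapsto u+t\sin u/\sin W$, which maps $[-W,W]$ onto $[-W-t,W+t]$ for small $t$. This yields a differentiable lower bound on $\Psi(\tau,W+t)$, exact at $t=0$, whose derivative there is

$$\iint\frac12\cot\Big(\frac{u-u'}2\Big)\frac{\sin u-\sin u'}{\sin W}\,d\mu_\tau d\mu_\tau=\frac{\int\cos u\,d\mu_\tau}{\sin W}.$$

Since $\Psi(\tau,\cdot)$ is concave, it is differentiable at $W$ with the same derivative. Dividing by two, as $\ell=2W$, gives the claim.

*Case $\tau=0$.* Jensen's inequality gives $\log\mathrm Ee^{sX_{2W}}\ge spW/\pi$. By convexity in $s$, for any $\tau'>0$,

$$\limsup\frac{\log\mathrm Ee^{sX_{2W}}}{sp}\le\frac{\Psi(\tau',W)}{\tau'}\le\mu_{\tau'}([-W,W]).$$

The right side tends to $W/\pi$ as $\tau'\to0$, because $\phi\to W$. So $\log\mathrm Ee^{sX_\ell}\sim sp\ell/2\pi$, as required.

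The last assertion of the theorem follows by passing to subsequences. ∎

### B. Three lemmas

The first lemma shows that slightly enlarging a sector significantly affects only a few directions.

*Lemma 1 (Edge Estimate):* Let $H\subset H'$ be intervals with $\ell_0\le|H|\le|H'|\le2\pi$ and $t=|H'\setminus H|\le\ell_0/16$. Set

$$\mu_j=\lambda_j(G(H'),G(H))\ge1,\qquad N=\sum_j(1-\mu_j^{-1}),\qquad\beta=\sqrt{pLt}+pt.$$

For $L$ large, $N\le C\beta$ and $\mu_1\le3e^{C\beta}$, where $C$ depends only on $\ell_0$.

*Proof:* Let $\ell\ge\ell_0$, let $g^*G([-\ell,0])g\le1$, and write $q=q_g$. We have $\|g\|^2\le e^{CL}$. This is immediate if $L=\log\sigma^{-2}$. If $L=p$, it follows from the Turán–Nazarov inequality $\sum_j|g_j|\le(C/|E|)^{p-1}\sup_E|q|$ [15], applied to a set $E\subset[-\ell_0,0]$ of measure $\ell_0/2$ on which $|q|\le C$.

Define

$$\Phi(z)=\frac1{2\pi}\int_0^{\ell_0/2}|q(z-s)|^2ds,\qquad\rho=\max\Big\{\frac{\ell_0L}{2p},8t\Big\}\le\frac{\ell_0}2.$$

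The function $\log\Phi$ is subharmonic and is nonpositive on $[-\rho,0]$. By Parseval's identity, it is at most $CL+2p\rho\le Cp\rho$ on $|z|\le\rho$. In the disc of radius $\rho$ slit along $[-\rho,0]$, the harmonic measure of the circle is

$$\frac2\pi\arctan\frac{2\operatorname{Re}\sqrt{z/\rho}}{1-|z|/\rho}.$$

With $M=p\sqrt\rho$, the maximum principle thus gives

$$\log\Phi(z)\le CM\operatorname{Re}\sqrt z,\qquad|z|\le\rho/2.\tag{1}$$

Note that $M\sqrt t\le C\beta$. Taking $z=t$ gives $\frac1{2\pi}\int_0^t|q|^2\le e^{C\beta}$. Applied at both ends of $H$, by translation and reflection, this bounds $\mu_1$.

Next let $0<s\le t$ and $h=\sqrt s/M\le1/p\le\rho/8$. For $z=-s+h+\imath y$ with $|y|\le h$, we have $|z|\le\rho/2$ and

$$\operatorname{Re}\sqrt z\le|z+s|/\sqrt s\le\sqrt2/M.$$

So $\Phi(z)\le C$ by (1). The mean value inequality on the disc of center $-s$ and radius $h$ yields $|q(-s)|^2\le C/h=CM/\sqrt s$. Maximizing over $g$, we get $v(u)^*G(H')^{-1}v(u)\le CM/\sqrt s$ for $u\in H'$ at distance $s\le t$ from an end of $H'$. Finally,

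$$N=\frac1{2\pi}\int_{H'\setminus H}v(u)^*G(H')^{-1}v(u)\,du\le CM\sqrt t\le C\beta.\qquad∎$$

We will use the following consequences. From the definition of $N$,

$$\#\{j:\mu_j>2\}\le2N,\qquad\sum_{\mu_j\le2}\log\mu_j\le2N.\tag{2}$$

If $|H|$ and $|H'|$ tend to $2W$, Theorem 1 gives

$$\sum_j\log\mu_j=F(|H'|)-F(|H|)=(1+o(1))\Lambda t.\tag{3}$$

When $t=O(\delta)$, we have $\beta=O(\sqrt\chi+\chi/L)$. Under Assumption 2, $L\ge(1+\eta)\log p$, so that $\chi=O(L)$ and $\beta=O(\sqrt\chi)$.

*Lemma 2 (Filter Bank):* If $Z=\mathcal Z(Q,P)$ and $0\preceq M\preceq C_1Q$, then

$$\lambda_j(Z^*MZ)\ge\tfrac12\lambda_j(M,P)-C_1\xi$$

for all $j$, where missing eigenvalues count as zero.

*Proof:* Change coordinates so that $P=I$, and let $\Pi=ZZ^*$. Then $M\preceq2\Pi M\Pi+2\Pi^\perp M\Pi^\perp\preceq2\Pi M\Pi+2C_1\xi I$. ∎

*Lemma 3 (Quadratic Forms):* Let $Y=\sum_j\nu_j|z_j|^2$, with $z_j$ i.i.d. $\mathcal{CN}(0,1)$ and $0\le\nu_j\le\bar\nu$. For $y>0$,

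$$\mathrm P(Y>2\mathrm EY+2\bar\nu y)\le e^{-y},\qquad\mathrm P(Y\le y)\le e\prod_j(1+\nu_j/y)^{-1}\le\frac{ey}{\mathrm EY}.$$

*Proof:* Apply Markov's inequality to $e^{Y/2\bar\nu}$, whose mean is at most $e^{\mathrm EY/\bar\nu}$, and to $e^{-Y/y}$. ∎

### C. Proof of Theorem 2

As $\Omega$ is known, take $\Omega=I_p$. Let $a,b$ attain $\delta$, let $H=J_a\cap J_b$, and set

$$\Sigma_0=\sigma^2I_p+\frac1{2\pi}\int_Hwvv^*.$$

Since $\Sigma_0\preceq\Sigma_a$, the density of $\mathcal{CN}(0,\Sigma_a)$ is everywhere at least $\det\Sigma_0/\det\Sigma_a$ times that of $\mathcal{CN}(0,\Sigma_0)$.

We have $\Sigma_0\succeq cG(H)$ and $\Sigma_a-\Sigma_0\preceq CR(J_a\setminus H)$. With the notation of Lemma 1 for $H\subset J_a$,

$$\log\frac{\det\Sigma_a}{\det\Sigma_0}\le\sum_j\log\big(1+C(\mu_j-1)\big)\le\sum_j\log\mu_j+CN.$$

The same holds for $b$. By (3), the laws of the $T$ observations in both classes dominate $\pi_0\,\mathcal{CN}(0,\Sigma_0)^{\otimes T}$, where

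$$-\log\pi_0=(1+o(1))T\chi+O(\sqrt\chi+\chi/L).$$

The data can thus be generated by *erasing* each user of $\mathcal C_a\cup\mathcal C_b$ independently with probability $\pi_0$. Erased users draw their observations from $\mathcal{CN}(0,\Sigma_0)$, and the others from the residual law of their class.

In both cases of the theorem $n\pi_0\to\infty$, so at least $cn\pi_0$ users are erased w.h.p. Given the data and the erased set, the classes of the erased users are i.i.d. in $\{a,b\}$. For each of the $k!$ relabelings, each erased user is then misgrouped independently with probability at least $\min\{c_a,c_b\}$. Hence at least $cn\pi_0$ users are misgrouped w.h.p., for a smaller $c$. ∎

### D. Proof of Theorem 3

The map $D_g\mapsto\Omega^*D_g\Omega$ is a linear bijection of the real diagonal matrices. So $\xi$, $d$ and the values of $K$ do not depend on $\Omega$, and we take $\Omega=I_p$.

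*1) Population matrices.* Define real symmetric matrices $V_{ab}$ by

$$g^{\mathsf T}V_{ab}g=\mathrm E|x^*D_gx'|^2=\operatorname{tr}(D_g\Sigma_aD_g\Sigma_b),$$

for independent $x,x'$ from $\mathcal C_a,\mathcal C_b$. Let $V=\sum_{a,b}V_{ab}$, and define $S$ by

$$g^{\mathsf T}Sg=\sum_a\mathrm E_{\mathcal C_a}(x^*D_gx)^2=\sum_ag^{\mathsf T}V_{aa}g+k(1+\sigma^2)^2|q_g(0)|^2.$$

Write $R[f]=\frac1{2\pi}\int_{-\pi}^\pi fvv^*$, so that $g^*R[f]g=\frac1{2\pi}\int f|q_g|^2$. For real $g$, we have $v(u')^*D_gv(u)=q_g(u-u')$, and $|q_g|$ is even. Since $2W<\pi$, no wrap-around occurs, and

$$V_{ab}\asymp R\big[\sigma^2+|J_a\cap(J_b-u)|+|J_a\cap(J_b+u)|\big].\tag{4}$$

With $\ell=\max_a|J_a|$, it follows that

$$S\asymp R[\sigma^2+(\ell-|u|)_+]+v(0)v(0)^*.\tag{5}$$

By item 4 of Assumption 2, there is $t_0$ of order $\delta$ such that

$$|J_a\cup J_b|\ge\ell+3t_0\quad\text{for all }a\ne b.\tag{6}$$

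Indeed, for $k=2$ the difference $|J_1\cup J_2|-\ell$ is the smaller of $|J_1\setminus J_2|$ and $|J_2\setminus J_1|$. For $\theta_0=0$, all widths equal $2W+O(\delta^2)$.

*2) Few directions are amplified.* Let $t=|J|-\ell$, which is of order $\delta$. Put $H=[-\ell+t,\ell-t]$ and $H'=[-\ell-t,\ell+t]$. The overlaps in (4) are at most $(\ell+t-|u|)_+$. Hence

$$V\preceq C\big(S+tR(H'\setminus H)\big),\qquad S\succeq ct\,G(H).$$

With $\mu_j$ as in Lemma 1 for $H\subset H'$, this gives

$$\lambda_j(V,S)\le C\mu_j.\tag{7}$$

*3) A good taper exists.* We use a power of a Chebyshev window, an idea going back to Dolph [16]. Let $U_r$ be the Chebyshev polynomial of the second kind, with $r=\lfloor(p-1)/4\rfloor$. Let $\rho=\epsilon L/p$ for a small fixed $\epsilon>0$, and set

$$q(u)=e^{2\imath ru}\Big(\frac{U_r(y(u))}{r+1}\Big)^4,\qquad y(u)=\frac{\cos((u-\ell-\rho)/2)}{\cos(\rho/2)}.$$

As $U_r^4$ is an even polynomial of degree $4r$, we have $q=q_g$ for some $g\in\mathbb C^p$. Call $[\ell,\ell+2\rho]$ the main lobe.

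At distance $s>0$ on the circle from the main lobe,

$$1-y^2=\frac{\sin(s/2)\sin(s/2+\rho)}{\cos^2(\rho/2)}\ge cs\rho.$$

Since $|U_r(y)|\le\min\{r+1,(1-y^2)^{-1/2}\}$ on $[-1,1]$, we get

$$|q|^2\le C\min\{1,(pLs)^{-4}\}.$$

On the main lobe, $y=\cosh\omega$ with $0\le\omega\le\rho$, and $U_r(y)=\sum_{j=0}^re^{(r-2j)\omega}$. Thus

$$ce^{4r\omega}\le|q|^2\le e^{8r\omega}\le e^{2\epsilon L}.$$

We now bound the three terms of (5). For $u\in[-\ell,\ell]$ and $\epsilon$ small, $s\ge c(\ell-u)$ because $2W<\pi$. So $\int(\ell-|u|)_+|q|^2$ and $|q(0)|^2$ are $O((pL)^{-2})$. The noise term satisfies

$$\sigma^2\int_{-\pi}^\pi|q|^2\le C\frac Lp\,e^{-(1-2\epsilon)L}=O((pL)^{-2}),$$

provided $1-2\epsilon>1/(1+\eta)$, since $p\le e^{L/(1+\eta)}$. Hence $g^*Sg\le C(pL)^{-2}$.

Next, $t_0/\rho=O(\chi/L^2)\to0$. For $u\in[\ell+t_0,\ell+2t_0]$, we then have $\sinh^2\omega=y^2-1\ge ct_0\rho$, so $r\omega\ge c\sqrt\chi$. By (6), the symbol in (4) is at least $t_0$ on this interval when $a\ne b$. So $g^*V_{ab}g\ge ct_0^2e^{c\sqrt\chi}$. As $pLt_0\to\infty$, we conclude that

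$$\lambda_1(V_{ab},S)\ge e^{c\sqrt\chi},\qquad a\ne b.\tag{8}$$

Both matrices are real symmetric, so this eigenvalue has a real eigenvector.

*4) Sample matrices.* We use two published facts, valid for $m'\ge C'p$ samples with $C'$ an absolute constant.

(a) The sample covariance of $\mathcal{CN}(0,\Sigma)$ lies between $\Sigma/2$ and $2\Sigma$ with probability at least $1-2e^{-cm'}$ [17].

(b) Suppose $y\in\mathbb R^p$ satisfies $\mathrm E(g^{\mathsf T}y)^4\le81(\mathrm E(g^{\mathsf T}y)^2)^2$ for all $g$. Then its sample second moment matrix dominates $\frac12\mathrm Eyy^{\mathsf T}$ with probability at least $1-e^{-p}$ [18, Theorem 3.1].

Fact (b) applies to $y=(|x_j|^2)_j$ by Gaussian hypercontractivity. For $C_0$ large, each class has at least $2C'p$ observations in the batch w.h.p., so we can apply both facts class by class. The form $g^{\mathsf T}\hat Vg$ equals $\operatorname{tr}(D_gAD_gA)$, with $A$ the sample covariance of the batch, and this expression is monotone in $A\succeq0$. Therefore, w.h.p.,

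$$\hat V\asymp V,\qquad\hat S\succeq cS.$$

For each of the finitely many deterministic eigenvectors in (8), Markov's inequality gives $g^{\mathsf T}\hat Sg\le\chi\,g^{\mathsf T}Sg$ w.h.p. So (8) also holds with $\hat S$ in place of $S$, for a smaller $c$. Together with (7) and Lemma 1, this shows that $\xi$ is of order $\chi$. Then (7) and (2) give $d=O(\sqrt\chi)$.

*5) Conclusion.* Let $Z=\mathcal Z(\hat V,\hat S)$. Given the batch, $\mathrm EK(x,x')=\operatorname{tr}Z^{\mathsf T}V_{ab}Z$. If $a=b$, then $V_{aa}\preceq C\hat S$, so $\mathrm EK\le Cd$. If $a\ne b$, Lemma 2 with $M=V_{ab}$ gives $\mathrm EK\ge e^{c\sqrt\chi}$.

Given $x'$, $K$ is a nonnegative quadratic form in $x$, and its conditional mean is a nonnegative quadratic form in $x'$. Applying Lemma 3 twice gives

$$\mathrm P\big(K>4(1+y)^2\mathrm EK\big)\le2e^{-y},\qquad\mathrm P(K\le y^2\mathrm EK)\le2ey.$$

Take $y=\sqrt\chi$ in the first bound when $a=b$, and $y=\xi/\sqrt{\mathrm EK}$ in the second when $a\ne b$. ∎

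### E. Proof of Theorem 4

Step (iii) is invariant under invertible linear maps of the data, so we again take $\Omega=I_p$. We say that a rule has error $\zeta$ if, after naming its labels suitably, it mislabels a new user of each class with probability at most $\zeta$. Each step below is conditional on the earlier batches.

*1) The initial rule.* Let $\zeta_0=e^{-c\sqrt\chi}$ be the bound of Theorem 3. As $\xi\to\infty$ and $\xi^2\zeta_0\to0$, w.h.p. the scanned users include all classes and all comparisons among them are correct. Exactly one user per class is then kept.

By Markov's inequality, except with probability $k\lceil\xi\rceil\sqrt{\zeta_0}\to0$, every scanned user has conditional comparison error at most $\sqrt{\zeta_0}$ against a new user of any class. So the initial rule has error $e^{-c\sqrt\chi}$, for a smaller $c$.

*2) Effect of mislabeled users.* Suppose that (iii) starts from a rule of error $\zeta\le e^{-c\sqrt\chi}$. We claim that, w.h.p.,

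$$\hat\Sigma\asymp G,\qquad cG_a\preceq\hat\Sigma_a\preceq C(G_a+\zeta^{1/4}G).\tag{9}$$

The first relation is fact (a). Only $o(n)$ users are mislabeled w.h.p., and there are $e^{o(n)}$ ways of removing that many users from a class. Fact (a) and a union bound thus give the lower bound on $\hat\Sigma_a$. Fact (a) also bounds the contribution of the correctly labeled users by $CG_a$.

Let $A\preceq\hat\Sigma$ be the contribution of the mislabeled users. Choose coordinates in which $G=I$ and $G_a=\operatorname{diag}(1/\mu_j)$. Let $\Pi$ project on the coordinates with $\mu_j>2$, of which there are $O(\sqrt\chi)$ by (2). Then

$$A\preceq2\Pi^\perp\hat\Sigma\Pi^\perp+2\operatorname{tr}(\Pi A)I\preceq CG_a+2\operatorname{tr}(\Pi A)G.$$

Since $\Sigma_b\preceq CG$ for all $b$, the Cauchy–Schwarz inequality gives $\mathrm E\operatorname{tr}(\Pi A)\le C\sqrt{\zeta\chi}$. So $\operatorname{tr}(\Pi A)\le\zeta^{1/4}$ w.h.p., which proves (9).

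*3) The true label is not excluded.* By (9), $\lambda_j(\hat\Sigma,\hat\Sigma_b)\le C\lambda_j(G,G_b)$. So $Z_b$ has $O(\sqrt\chi)$ columns by (2). Moreover, $Z_b^*\Sigma_bZ_b\preceq CI$. By Lemma 3, a new user of $\mathcal C_b$ excludes $b$ with probability at most $e^{-c\chi^2}$.

*4) Wrong labels are excluded.* Contamination in (9) could hide the directions that distinguish two classes. To get around this, we restrict the analysis, but not the algorithm, to a subarray.

Fix $\epsilon\in(0,1]$, and mark with a prime the quantities relative to the first $\lfloor\epsilon p\rfloor$ antennas. Lemma 1 gives $G'\preceq Ce^{C_2\sqrt{\epsilon\chi}}G_a'$, with $C_2$ independent of $\epsilon$. Suppose that

$$\zeta^{1/4}\le e^{-C_2\sqrt{\epsilon\chi}}.\tag{10}$$

Then $\hat\Sigma_a'\preceq CG_a'$ by (9). Let $b\ne a$ and $\mu_j'=\lambda_j(G'(J_a\cup J_b),G_a')$. Since $G'(J_a\cup J_b)\preceq G_a'+C\Sigma_b'$, the Courant–Fischer formula gives

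$$\lambda_j(\Sigma_b,\hat\Sigma_a)\ge\lambda_j(\Sigma_b',\hat\Sigma_a')\ge c(\mu_j'-1).$$

By Lemma 2 with $M=\Sigma_b$, the eigenvalues $\nu_j$ of $Z_a^*\Sigma_bZ_a$ satisfy $\nu_j\ge c\mu_j'-C\xi$. Hence

$$1+\nu_j/\xi^2\ge\mu_j'/(C\xi^2).$$

We use this for the $O(\sqrt\chi)$ indices with $\mu_j'>2$ and discard the others. By (2) and (3),

$$\sum_j\log(1+\nu_j/\xi^2)\ge\sum_j\log\mu_j'-O(\sqrt\chi\log\chi)=\Lambda'|J_b\setminus J_a|-o(\chi).$$

Lemma 3, with each $\nu_j$ repeated $T$ times, now shows that a new user of $\mathcal C_b$ fails to exclude $a$ with probability at most

$$\exp\big(-T\Lambda'|J_b\setminus J_a|+o(\chi)\big).\tag{11}$$

*5) The two refinements.* In step (iii), $\zeta=e^{-c\sqrt\chi}$, so (10) holds for some small fixed $\epsilon$. By Theorem 1, $\Lambda'$ is of the same order as $\Lambda$. Part 3 and (11) then show that the new rule has error $e^{-c\chi}$.

In step (iv), (10) therefore holds with $\epsilon=1$, so that $\Lambda'=\Lambda$ and $\hat\Sigma_a\asymp G_a$. The eigenvalues $\lambda_j(\hat\Sigma,\hat\Sigma_a)$ are then within constant factors of $\lambda_j(G,G_a)$. By (2) and (3),

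$$e_a=\Lambda(|J|-|J_a|)+o(\chi).$$

A user of $\mathcal C_b$ is mislabeled only if it excludes $b$, or fails to exclude some $a\ne b$ with $e_a\ge e_b$. For such $a$, we have $|J_a|\le|J_b|+o(\delta)$, and hence

$$|J_b\setminus J_a|\ge\max\{|J_a\setminus J_b|,|J_b\setminus J_a|\}-o(\delta)\ge(1-o(1))\delta.$$

By part 3 and (11), the final rule has error $e^{-(1+o(1))T\chi}$.

*6) Counting errors.* Each of the two rules is applied only to users independent of it. Both have vanishing error, so their label names are matched correctly w.h.p. By Markov's inequality, the number of errors is w.h.p. at most

$$\chi\,ne^{-(1+o(1))T\chi}=ne^{-(1+o(1))T\chi}.$$

This is less than one for large $p$ when $\liminf T\chi/\log n>1$. The converse statement is Theorem 2. ∎
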